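\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\po}{\mathrm{po}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{More subjects, less power: nonparametric Bayes global testing for high-dimensional rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies of rare variants often compare a few hundred patients with tens of thousands of controls. We ask whether additional subjects help a nonparametric Bayes global test in which the two Poisson rates at each site are either tied or drawn independently from a Dirichlet process. For baseline rates with an exponential tail, we find the exact exponent $\rho$ such that the Bayes factor from $n$ sites detects relative differences of mean square down to $n^{-\rho}$. The exponent has the optimal value $1/2$ for small cohorts and decreases to zero as either cohort grows. For equal cohorts and a Gamma baseline, the decline starts when the excess of the variance-to-mean ratio over one reaches the golden ratio. The same exponent gives the rate of the Bayes factor under the null. We also show that every fixed alternative is detected if and only if the cohorts have equal size. With more controls than cases, a small fixed excess of variants at the hot spots yields stronger evidence for the null than null data do.
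\end{abstract}

\section{Introduction}\label{sec:intro}
A rare variant is seen too seldom to be tested alone, so evidence is pooled over the sites of a genomic region. \citet{datta} do this with a model of \citet{guindani}. At each site the two groups share one Poisson rate or receive independent rates, and the distribution of the rates has a Dirichlet process prior. A region is pruned from a multiresolution search when the posterior supports the global null, that is, equality of the rates at all its sites. Since a pruned region is never revisited, the power of this global test limits the whole procedure. In this paper, we determine how that power depends on the sizes of the two cohorts.

\textbf{Motivation} The application in \citet{datta} compares $215$ patients with $60{,}076$ controls from a public database. Such controls cost nothing, and one expects that they can only help. Can there be too many? The reason for doubt is that the prior describes a difference as a fresh draw of the rate, whereas a true difference may be a modest fold change. With large cohorts, fresh draws would produce some sites with many variants in one group and none in the other. The absence of such sites counts as evidence for the null, and this evidence can outweigh a fold change spread over the region.

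\citet{datta} prove weak consistency for the marginal distribution of the counts, and \citet{favaro} give contraction rates for Dirichlet process Poisson mixtures with bounded rates. These results concern estimation. Consistency of nonparametric Bayes two-sample tests has been studied for P\'olya trees and related priors \citep{holmes,soriano} and for kernel mixtures \citep{bhattacharya}. Sharp detection boundaries for Poisson counts are known for frequentist procedures such as higher criticism \citep{arias,donoho}. The closest work to ours treats mixtures of two \emph{known} distributions. There, the tail of the density ratio governs the smallest detectable mixing weight \citep{cai} and the null behavior of the likelihood when the Fisher information is infinite (\citealp{battey}; see also \citealp{li}). That mechanism is also at work here. In our problem, however, both components depend on an unknown distribution, and the alternatives of main interest lie outside the model. We are not aware of earlier results on the rate or the power of this Bayes factor.

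We show that one explicit exponent determines both the rate of the Bayes factor under the null and the smallest fold changes it detects. Beyond a threshold, every additional subject lowers this exponent. We also show that unequal cohorts make the test inconsistent against fixed alternatives (\textit{vide} Section~\ref{sec:theory}). We then evaluate the exponent for the design above (\textit{vide} Section~\ref{sec:app}).

\section{Modeling Framework}\label{sec:model}
Let $N_1$ and $N_2$ be the numbers of alleles sequenced in cases and controls, and put $p_j=N_j/(N_1+N_2)$. We express rates per $N_1+N_2$ alleles. For sites $i=1,\dots,n$, the model is
\begin{equation}\label{eq:model}
Y_{ij}\sim\mathrm{Poi}(p_j\lambda_{ij}),\qquad
\lambda_{i1}\mid P\sim P,\qquad
\lambda_{i2}\mid\lambda_{i1},P\sim(1-\eps)\delta_{\lambda_{i1}}+\eps P,
\end{equation}
with $P\sim\Pi=DP(M,G)$. The precision $M>0$ and the Gamma base measure $G$ are fixed. \citet{datta} leave the prior on the tie probability $1-\eps$ unspecified. We give equal prior probability to $H_0:\eps=0$ and to $H_A:\eps\sim\beta=\mathrm{Beta}(a,b)$.

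Write $\po_x$ for the Poisson mass function with mean $x$. For $y=(y_1,y_2)$, put $s=y_1+y_2$ and $\bin(y)=\binom{s}{y_1}p_1^{y_1}p_2^{y_2}$. Define
\[
F_P=\int\po_x\,dP(x),\quad f_{j,P}=\int\po_{p_jx}\,dP(x),\quad
g_P(y)=F_P(s)\bin(y),\quad h_P(y)=f_{1,P}(y_1)f_{2,P}(y_2).
\]
Under \eqref{eq:model}, $Y_i$ has mass function $q_{\eps,P}=(1-\eps)g_P+\eps h_P$. The posterior under $H_0$ depends only on the totals $S_i=Y_{i1}+Y_{i2}$, and we denote it by $\Pi(\cdot\mid S)$. With $r_P=h_P/g_P$, the Bayes factor for $H_A$ against $H_0$ is
\begin{equation}\label{eq:bf}
B_n=\iint\prod_{i=1}^n\{1-\eps+\eps r_P(Y_i)\}\,\Pi(dP\mid S)\,\beta(d\eps).
\end{equation}
Ties also occur under $H_A$, but the joint probability of a tie and the value $y$ is at most $g_P(y)$. Hence the posterior probability that $\lambda_{i1}=\lambda_{i2}$ for all $i$ lies between $1/(1+B_n)$ and $2/(1+B_n)$. If $B_n\to0$, the sitewise posterior probabilities of a difference vanish uniformly, and the rule of \citet{datta} prunes the region at any fixed threshold.

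\textbf{True rates} Any pair of rates can be written as
\begin{equation}\label{eq:truth}
\lambda_1=\Lambda(1+p_2D),\qquad\lambda_2=\Lambda(1-p_1D),\qquad -1/p_2\le D\le1/p_1,
\end{equation}
where $\Lambda=p_1\lambda_1+p_2\lambda_2$ is the pooled rate and $D$ is the relative difference. Unless stated otherwise, the true pairs $(\Lambda_i,D_i)$ are i.i.d., with a joint law that may depend on $n$. The baseline distribution $P_0$ of $\Lambda$ is fixed, and we assume throughout that
\begin{equation}\label{eq:tail}
x^{-1}\log P_0\{(x,\infty)\}\to-1/\theta\quad\text{as }x\to\infty,\qquad 0<\theta<\infty.
\end{equation}
This covers Gamma distributions and their finite mixtures, with or without an atom at zero for cold spots. Put $\theta_j=p_j\theta$. If allele frequencies have tail scale $\vartheta$, then $\theta_j=N_j\vartheta$, so $\theta_j$ is proportional to the size of cohort $j$. For a Gamma baseline, $1+\theta_j$ is the null variance-to-mean ratio of $Y_{ij}$. We write $F,f_j,g,h,r$ for the objects above at $P=P_0$.

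Let $t$ be the true mass function of $Y_i$, and put $z(y)=y_1-p_1s$. Then
\begin{equation}\label{eq:tilt}
t(y)/g(y)=E\{V_D(y)\mid S=s\},\qquad V_d(y)=(1+p_2d)^{y_1}(1-p_1d)^{y_2},
\end{equation}
and Taylor's theorem gives $|V_d-1-dz|\le d^2s^2e^{|d|s}$.

\textbf{A benchmark} In the spirit of collision tests \citep{batu}, consider
\begin{equation}\label{eq:Q}
Q(y)=\frac{1\{y=(2,0)\}}{p_1^2}+\frac{1\{y=(0,2)\}}{p_2^2}-\frac{1\{y=(1,1)\}}{p_1p_2},
\qquad EQ(Y)=\tfrac12E\{(\lambda_1-\lambda_2)^2e^{-\Lambda}\}.
\end{equation}
The identity holds for every joint law of the rates. Since $Q$ is bounded, $\sum_iQ(Y_i)$ detects every fixed alternative in every design. For $D$ independent of $\Lambda$, it succeeds whenever $\sqrt n\,ED^2\to\infty$. This rate cannot be improved uniformly: if $D=\pm\sqrt v$ with equal probabilities, \eqref{eq:tilt} shows that the $\chi^2$ divergence of $t$ from $g$ is $O(v^2)$.

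\section{Theoretical Properties: Detection Boundary and Consistency}\label{sec:theory}
Limits are taken as $n\to\infty$ with the cohorts fixed. Define
\begin{equation}\label{eq:rho}
\rho=\min\{\tfrac12,\rho_1,\rho_2\},\qquad
\rho_j=\frac{\log\{(1+\theta_j)/\theta_j\}}{\log\{(1+\theta_1+\theta_2)/\theta_j\}}.
\end{equation}
Rearranging $\rho_j\ge1/2$ shows that
\begin{equation}\label{eq:golden}
\rho=1/2\quad\Longleftrightarrow\quad\theta_1\theta_2\le1+\min(\theta_1,\theta_2).
\end{equation}
For equal cohorts, this reads $\theta_1\le(1+\sqrt5)/2$. With $x=1/\theta_1$, we have $\rho_1=\log(1+x)/\log\{1+(1+\theta_2)x\}$. This decreases in $\theta_2$, and it increases in $x$ because $(1+x)\log(1+x)/x$ does. Thus, once \eqref{eq:golden} fails, $\rho$ decreases strictly in each cohort size. It tends to zero if either size grows without bound.

\subsection{Main results}
The first theorem shows that the test behaves well when the model is true. Below, $\eta>0$ is arbitrary and fixed, and limits of $B_n$ are in probability.

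\begin{theorem}\label{th:null}
\textup{(a)} If $D=0$, then $B_n=n^{-a(1-\rho)+o_P(1)}$.

\textup{(b)} Let the data come instead from $q_{\eps,P_0}$, where $\eps\le1/2$ may depend on $n$. If $\eps\ge n^{-(1-\rho)+\eta}$, then $B_n\to\infty$. If $\eps\le n^{-(1-\rho)-\eta}$, the total variation distance between the law of the data and their null law tends to zero.
\end{theorem}

The second theorem gives the detection boundary for fold changes.

\begin{theorem}\label{th:fold}
There is $d_0>0$, not depending on $\eta$, such that the following hold when $D$ is independent of $\Lambda$.

\textup{(a)} If $ED^2\ge n^{-\rho+\eta}$, then $B_n\to\infty$.

\textup{(b)} If $ED^2\le n^{-\rho-\eta}$ and $|D|\le d_0$, then $B_n\to0$. Moreover, the data can be coupled with null data, with Bayes factor $B_n'$, so that $B_n/B_n'\to1$.
\end{theorem}

The test therefore has the optimal exponent exactly when \eqref{eq:golden} holds. For example, take $D=n^{-\gamma}$ with $0<\gamma<1/4$. This difference is detected under \eqref{eq:golden}. Now multiply both cohorts by a large constant, leaving all allele frequencies as they are. The posterior probability of the null then tends to one. By the coupling, this is not a matter of where the cut-off is placed: for any cut-offs $c_n>0$ and any $\delta>0$, $\Pr\{B_n>(1+\delta)c_n\}\le\Pr(B_n'>c_n)+o(1)$.

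The third theorem lets $D$ depend on $\Lambda$.

\begin{theorem}\label{th:blind}
\textup{(a)} Let $p_1=p_2$. If $E\{(\lambda_1-\lambda_2)^2e^{-\Lambda}\}\ge n^{-\rho+\eta}$, then $B_n\to\infty$. In particular, this holds for every fixed law with $\Pr(\lambda_1\ne\lambda_2)>0$.

\textup{(b)} Let $p_1<p_2$. Let $\phi:[0,\infty)\to[-1,1]$ be nondecreasing and not $P_0$-almost everywhere constant on $(0,\infty)$. If $D=d\phi(\Lambda)$ with $d>0$ fixed and sufficiently small, then $\sigma=E\,r(Y)-1<0$ and
\[
n^aB_n\to\frac{\Gamma(a+b)}{\Gamma(b)\,|\sigma|^a}.
\]
\end{theorem}

In part (b) one may take $\phi=1_{(x_0,\infty)}$ with $P_0\{(0,x_0]\}>0$. The cases then have a higher rate at every hot spot and the same rate elsewhere, and a comparison of total counts detects this easily. Yet $B_n$ is of order $n^{-a}$, polynomially \emph{smaller} than under the null.

We prove the theorems by reducing \eqref{eq:bf} to the likelihood for $\eps$ with $P_0$ known. Positive constants $c,C$ may change from line to line. They depend on $P_0$, $p_1$ and the prior, and on $\eta$, $k$ or $\phi$ where these appear. Inequalities are asserted for all large $n$.

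\subsection{Known baseline}
Write $\av{u}=\sum_yg(y)u(y)$, $\|u\|^2=\av{(1+r)u^2}$ and $d_H^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$. Let $X,X'$ be independent with law $P_0$, and let $\bar P$ be the law of $p_1X+p_2X'$. Under $g$, the conditional mean of $r$ given $s$ is $\bar r(s)=F_{\bar P}(s)/F(s)$. For $0\le\eps\le1/2$, put
\[
\xi=\eps(r-1),\qquad\psi=\log(1+\xi),\qquad\Psi=\xi-\psi,\qquad I(\eps)=\av\Psi=-\av\psi .
\]
Since $\xi\ge-1/2$, we have $\Psi\asymp\min(\xi^2,|\xi|)\asymp(\sqrt{1+\xi}-1)^2$ and $\psi^2\le C\Psi$. The function $I$ is convex and increasing, with $I(0)=0$. Set $\kappa=1/(1-\rho)\in(1,2]$.

\begin{lemma}\label{lem:tail}
\textup{(i)} $F(s)$ and $f_j(s)$ lie between $e^{-C(s+1)}$ and $Ce^{-cs}$, and $\bar r(s)\le Ce^{-cs}$.

\textup{(ii)} For $1<k<\kappa$, $\av{(1+r)^ke^{cs}}<\infty$ for some $c>0$. Consequently $\|\min(1,|\xi|)\|\le C\eps^c$.

\textup{(iii)} $I(\eps)\ge c\eps^2$, and $I(\eps)=\eps^{\kappa+o(1)}$ as $\eps\to0$.
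\end{lemma}
\begin{proof}
For fixed $p>0$,
\[
\int\po_{px}(s)\,dP_0(x)=\Big(\frac{p\theta}{1+p\theta}\Big)^se^{o(s)} .
\]
The upper bound holds because the generating function $\int e^{p(u-1)x}dP_0(x)$ is finite for $u<1+1/(p\theta)$. For the lower bound, restrict the integral to $(x_s,(1+\delta)x_s]$ with $x_s=s\theta/(1+p\theta)$. This interval has mass $e^{-x_s/\theta+o(s)}$ by \eqref{eq:tail}. Apply Stirling's formula and let $\delta\to0$. Part (i) follows, since $F_{\bar P}=f_1*f_2$ and $\theta_j<\theta$.

For $k>1$, dropping the binomial coefficient gives
\[
g(y)r(y)^k\le Ce^{o(s)}\prod_{j=1}^2\Big\{\frac{\theta_j(1+\theta)^{k-1}}{(1+\theta_j)^k}\Big\}^{y_j}.
\]
The $j$th base is less than one exactly when $k<1/(1-\rho_j)$. Together with $\min(1,|\xi|)^2\le|\xi|^{k-1}$, this proves (ii). It also gives $I(\eps)\le C\av{|\xi|^k}\le C\eps^k$ for $1<k<\kappa$.

By \eqref{eq:Q}, $\sum Qh>0=\sum Qg$. So $r\not\equiv1$, and $I(\eps)\ge c\eps^2$. This settles (iii) if $\kappa=2$. Otherwise, say $\rho=\rho_1$, and take $y=(s,0)$ with
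$s=\lceil(1+\delta)\log(1/\eps)/\log\{(1+\theta)/(1+\theta_1)\}\rceil$. Then $\xi(y)\to\infty$ and $g(y)=\eps^{\kappa(1+\delta)+o(1)}$. Let $\delta\to0$.
\end{proof}

\textbf{Typical samples} Put $\ell=(\log n)^3$. Fix $d_1\in(0,1/2]$ with $\av{(1+r)e^{5d_1s}}<\infty$, and fix $C_0$ so that $m=\lceil C_0\log n\rceil$ satisfies $\av{(1+r)e^{d_1s}1\{s>m\}}\le n^{-3}$. Let $\hat t$ be the empirical mass function and $t_S$ the law of $S_i$. Under \eqref{eq:truth}, $t_S=F$. In Theorem~\ref{th:null}(b), $t_S\le CF$. There are $O(\log^2n)$ cells with $s\le m$, so in both cases Markov's inequality gives, with probability tending to one,
\begin{equation}\label{eq:E1}
\max_iS_i\le m,\qquad\sum_{y:\,t(y)>0}\{\hat t(y)-t(y)\}^2/t(y)\le\ell/n .
\end{equation}
On this event, $|\sum(\hat t-t)u|\le(\ell\sum tu^2/n)^{1/2}$ simultaneously for all functions $u$.

Now suppose that $|D|\le d_0$, where $d_0\le d_1$ will be fixed in Lemma~\ref{lem:local}. Then $2^{-s}\le t/g\le e^{d_0s}$. Call site $i$ \emph{extreme} if $F(S_i)\le3\ell^2/n$. Call the sample \emph{typical} if \eqref{eq:E1} holds and
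\begin{itemize}
\item $\hat t(y)\le2(1+s)^4t(y)$ for all $y$;
\item there are at most $\ell^3$ extreme sites, and each has $|z(Y_i)|\le2d_0S_i$.
\end{itemize}
The sample is typical with probability tending to one. For the first condition, use Chebyshev's inequality on $s\le s_0$ and Markov's inequality on $s>s_0$, and let $s_0\to\infty$. For the second, the expected number of extreme sites is $O(m\ell^2)$, and each has $S_i\ge c\log n$. By Hoeffding's inequality, each violates the bound with conditional probability at most $2e^{-2d_0^2S_i}$.

Put $W=\hat t/g$. For a typical sample,
\begin{equation}\label{eq:W}
\av{W^4}\le C,\qquad\|W-t/g\|\le n^{-c}.
\end{equation}
The first bound is immediate. For the second, choose $c'$ so that $(1+r)t/g\le n^{1/2}$ on $s\le c'\log n$. Use \eqref{eq:E1} there, and $W\le2(1+s)^4e^{d_1s}$ elsewhere.

Finally, define
\[
L(\eps)=\av{W\psi},\qquad R(\eps)=\av{(W-1)\psi}=L(\eps)+I(\eps).
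\]
Thus $nL(\eps)$ is the log-likelihood ratio for $\eps$ when $P_0$ is known.

\subsection{Dirichlet process baseline}
Let $\cL(P)=\prod_i(F_P/F)(S_i)$ and $Z=\int\cL\,d\Pi$. The only property of $G$ that we need is
\begin{equation}\label{eq:G}
G\{[x,x+\tau]\}\ge c\tau^Ce^{-Cx},\qquad x\ge0,\quad 0<\tau\le1 .
\end{equation}
The first lemma uses the moment-matching construction of \citet{ghosal}.

\begin{lemma}\label{lem:mass}
On the event \eqref{eq:E1}, $Z\ge e^{-C\log^2n}$ and $\sup_P\cL(P)\le e^\ell\prod_i(t_S/F)(S_i)$. Moreover,
\[
\log B_n\ge nL(\eps)-\sum_i\log(t_S/F)(S_i)-2\ell\qquad\text{for }1/n\le\eps\le1/2 .
\]
\end{lemma}
\begin{proof}
The empirical distribution of the totals maximizes their likelihood. Its Kullback--Leibler divergence from $t_S$ is at most its $\chi^2$ divergence, which is at most $\ell/n$. This gives the bound on $\cL$.

Let $\tau=n^{-2}$. By Lemma~\ref{lem:tail}(i), restricting $P_0$ to $[0,C\log n]$ retains a fraction at least $1-\tau$ of each of $F(s),f_1(s),f_2(s)$, $s\le m$. By Carath\'eodory's theorem, some measure $\sum_{j\le J}\nu_j\delta_{x_j}$ on this interval, with $J\le3m+4$, has the same mass and the same $3(m+1)$ values as the restriction.

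In the stick-breaking representation \citep{sethuraman}, require the $j$th atom of $P$ to lie in $[x_j,x_j+\tau]$ and to have weight $w_j\in(1-\tau)\nu_j+[0,\tau/(2J)]$, for each $j\le J$. The joint density of these weights is at least $M^J(1-\sum w_j)^{M-1}\ge M^J(\tau/2)^M$. By \eqref{eq:G}, the event has prior probability at least $e^{-C\log^2n}$.

Moving an atom to the right by at most $\tau$ multiplies each Poisson probability by at least $e^{-\tau}$. So on this event $F_P\ge(1-1/n)F$ and $f_{j,P}\ge(1-1/n)f_j$ on $\{0,\dots,m\}$, which bounds $Z$ from below. Also $q_{\eps',P}\ge(1-3/n)q_{\eps,P_0}$ on $s\le m$ for $\eps'\in[\eps,\eps+1/n]$, an interval of prior mass at least $n^{-C}$. Hence $ZB_n\ge e^{nL(\eps)-C\log^2n}$, and the last claim follows.
\end{proof}

The ratio $r_P$ is unstable where $F_P$ is small, so we first regularize it. For any $P$, define
\[
H=d_H(F_P,F),\quad A=F_P/F,\quad\tilde A=\max(A,e^{-2}),\quad\tilde r=h_P/(g\tilde A),\quad T(P)=\av{\bar r(\tilde A^{-1}-1)} .
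\]
Each of $|\tilde A^{-1/2}-1|$, $|\tilde A^{-1}-1|$ and $|\log\tilde A|$ is at most $C|\sqrt A-1|$, and the first two are bounded. In particular $|T(P)|\le CH$.

\begin{lemma}\label{lem:expand}
Let $\Delta=\sqrt{\tilde r}-\sqrt r$. Then $\av{\Delta^2}\le CH^2$. For $\eps\le1/2$ and any $W\ge0$ with $\av{W^4}\le C$,
\[
\Big\langle W\log\frac{1-\eps+\eps\tilde r}{1+\xi}\Big\rangle
=\eps T(P)+O\big\{\eps H(\|W-1\|+\eps^c)+(\eps H^2)^{3/4}\big\}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\sqrt{h_P}-\sqrt h$. Each $f_{j,P}$ is a binomial thinning of $F_P$, so $\sum\delta^2\le2H^2$. Now $\Delta=\delta/\sqrt{g\tilde A}+\sqrt r(\tilde A^{-1/2}-1)$ and $\bar r$ is bounded, which gives the first claim. Likewise, $h_P-h=2\sqrt h\,\delta+\delta^2$ gives $\sum(h_P-h)(\tilde A^{-1}-1)=O(H^2)$. Hence
\[
2\av{\sqrt r\,\Delta}=\av{\tilde r}-1-\av{\Delta^2}=T(P)+O(H^2).
\]
The function $u\mapsto\log(1-\eps+u^2)$ has uniformly bounded first and second derivatives. Its first-order Taylor remainder over an increment $v$ is therefore at most $C|v|^{3/2}$, and so
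\[
\log\frac{1-\eps+\eps\tilde r}{1+\xi}=\frac{2\eps\sqrt r\,\Delta}{1+\xi}+O\{(\eps\Delta^2)^{3/4}\}.
\]
Multiply by $W$ and average. For the remainder, use H\"older's inequality with exponents $4$ and $4/3$. In the leading term, replacing $W/(1+\xi)$ by $1$ costs at most $C\eps H\|W/(1+\xi)-1\|$. Finally, $|W/(1+\xi)-1|\le2|W-1|+2\min(1,|\xi|)$, and Lemma~\ref{lem:tail}(ii) applies.
\end{proof}

Call $(\eps,P)$ \emph{relevant} if $\sum_i\log(q_{\eps,P}/g)(Y_i)\ge-\ell$. By Lemma~\ref{lem:mass}, the other pairs contribute at most $e^{-\ell/2}$ to $B_n$.

\begin{lemma}\label{lem:loc}
There is $\zeta>0$ such that, for a typical sample with $\|W-1\|\le\zeta$, every relevant pair satisfies $\eps\le C\|W-1\|+o(1)\le1/2$ and
\[
c\{H^2+I(\eps)\}\le R(\eps)+C\ell/n .
\]
\end{lemma}
\begin{proof}
Write $q=q_{\eps,P}$. We first show that
\begin{equation}\label{eq:ident}
d_H(q,g)\ge c\eps\qquad\text{for all }\eps\in[0,1]\text{ and all }P.
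\end{equation}
The products of the marginals of $q$ and of $g$ are $h_P$ and $h$. Hence $\sum Qh_P\ge\frac12\sum Qh>0$ when $d_H(q,g)$ is below a fixed constant. In that case $c\eps\le\eps\sum Qh_P=\sum Q(q-g)\le Cd_H(q,g)$. Otherwise \eqref{eq:ident} is trivial.

For a relevant pair, $\mathrm{KL}(\hat t\,\|\,q)\le\mathrm{KL}(\hat t\,\|\,g)+\ell/n\le\|W-1\|^2+\ell/n$. Since $d_H^2\le\mathrm{KL}$, the triangle inequality and \eqref{eq:ident} give the first claim. By the choice of $\zeta$, we may now take $\eps$ as small as we wish.

Let $U=\log\{\tilde A(1-\eps+\eps\tilde r)\}$, so that $U\ge\log(q/g)$. We bound $\av U$ in two ways. First, $\log\tilde A\le2(\sqrt A-1)$ gives $\av{\log\tilde A}\le-H^2$. Also $(\eps H^2)^{3/4}\le\eps^{1/4}(\eps^2+H^2)$. So Lemma~\ref{lem:expand} with $W=1$ gives
\[
\av U\le-H^2/2-I(\eps)+C\eps^2 .
\]
Second, $U\le2(\sqrt{q/g}-1)+\eps\tilde r\,1\{A<e^{-2}\}$ pointwise. The set $\{A<e^{-2}\}$ has $F$-probability at most $3H^2$, and $\tilde r\le2r+2\Delta^2$. Thus \eqref{eq:ident} gives
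\[
\av U\le-c\eps^2+C\eps H^2 .
\]
A convex combination with a small fixed weight on the first bound yields $\av U\le-c\{H^2+I(\eps)\}$.

By \eqref{eq:E1}, and by Lemma~\ref{lem:expand} applied to both $W$ and $1$,
\[
\av{(W-1)U}\le CH\sqrt{\ell/n}+R(\eps)+C(\zeta+\eps^c)(\eps^2+H^2).
\]
Since $I(\eps)\ge c\eps^2$, the last term is absorbed for small $\zeta$. The claim follows from $\av{WU}\ge-\ell/n$.
\end{proof}

Let $\cU=\{P:H\le\ell/\sqrt n\}$. Taking $\eps=0$ shows that $\Pi(\cU\mid S)\to1$ under the conditions of Lemma~\ref{lem:loc}. On $\cU$ the regularization can be removed.

\begin{lemma}\label{lem:local}
If $d_0$ is small enough, then for a typical sample, uniformly in $P\in\cU$ and $\eps\le\ell/\sqrt n$,
\[
\sum_i\log\{1-\eps+\eps r_P(Y_i)\}=nL(\eps)+n\eps T(P)+O(\ell\sqrt n\,\eps\|W-1\|)+o(1).
\]
\end{lemma}
\begin{proof}
With $\tilde r$ in place of $r_P$, this is Lemma~\ref{lem:expand}, because $n(\eps H^2)^{3/4}\le\ell^{9/4}n^{-1/8}$. We have $\tilde r\le r_P$, with equality unless $A<e^{-2}$, and $A(S_i)<e^{-2}$ forces site $i$ to be extreme. It suffices to show that $r_P(Y_i)\le n^{1/4}$ at extreme sites, for then the two sums differ by at most $2\ell^3\eps n^{1/4}=o(1)$.

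We claim that for every $P$, every $s\ge1$ and every $0<\delta<\min(p_1,p_2)$,
\begin{equation}\label{eq:split}
|z(y)|\le\delta s\quad\Longrightarrow\quad r_P(y)\le\{e^s/F_P(s)\}^{2\delta}.
\end{equation}
Put $u=x/s$ and $\varphi(x)=u^se^{-s(u-1)}$. Then
\[
r_P(y)=\Big(\int\varphi\,dP\Big)^{-1}\prod_{j=1}^2\int u^{y_j}e^{-p_js(u-1)}\,dP(x).
\]
Since $0\le y_j-(p_j-\delta)s\le2\delta s$, the $j$th integrand is at most
$\varphi^{p_j-\delta}\{\max(1,u^2)e^{1-u}\}^{\delta s}\le\varphi^{p_j-\delta}e^{\delta s}$.
Jensen's inequality and $\int\varphi\,dP=F_P(s)/\po_s(s)\ge F_P(s)$ give \eqref{eq:split}.

Next choose $s_1=\lfloor c\log n\rfloor$ with $F\ge n^{-1/2}$ on $\{0,\dots,s_1\}$. For $P\in\cU$ we have $F_P\ge F/2$ there. For $s\ge s_1$, H\"older's inequality for the measure $e^{-x}P(dx)$ gives $s!F_P(s)\ge\{s_1!F_P(s_1)\}^{s/s_1}$. Hence $F_P(s)\ge n^{-C_1}$ for all $s\le m$, where $C_1$ does not depend on $d_0$. Apply \eqref{eq:split} with $\delta=2d_0$, choosing $d_0$ so that $2d_0<\min(p_1,p_2)$ and $4d_0(C_0+C_1+1)\le1/4$.
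\end{proof}

Suppose that every relevant pair has $P\in\cU$ and $\eps\le\eps_n$, where $\eps_n\le\ell/\sqrt n$ and $\ell\sqrt n\,\eps_n\|W-1\|\to0$. Then Lemma~\ref{lem:local} and \eqref{eq:bf} give
\begin{equation}\label{eq:rep}
B_n=\{1+o(1)\}\int_0^{\eps_n}e^{nL(\eps)}\cM(\eps)\,\beta(d\eps)+O(e^{-\ell/2}),
\qquad\cM(\eps)=\int_\cU e^{n\eps T(P)}\,\Pi(dP\mid S).
\end{equation}
The Dirichlet process enters only through $\cM$, which depends on the totals alone. As in \citet{castillo}, we bound this Laplace transform by perturbing the parameter. Here the perturbation adds a few atoms to $P$.

\begin{lemma}\label{lem:laplace}
Let $t_S=F$. On the event \eqref{eq:E1}, uniformly in $\eps\le\ell/\sqrt n$,
\[
\cM(\eps)\prod_i\{1-\eps+\eps\bar r(S_i)\}\le n^{o(1)} .
\]
\end{lemma}
\begin{proof}
Since $\bar r$ and $T$ are bounded, we may assume $\eps\ge1/n$. Let $J=\lceil(\log n)^{1/4}\rceil$ and $K_x(s)=\po_x(s)/F(s)$, so that $\bar r=\int K_x\,d\bar P(x)$. Apply Carath\'eodory's theorem to the restriction of $\bar P$ to $[0,J^2]$ and the $J-1$ functions $K_x(0),\dots,K_x(J-3)$ and $\sum_{s\ge J-2}K_x(s)$. This gives masses $\nu_j\ge0$ with sum at most one, and points $x_j\in[0,J^2]$, such that
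\[
\sup_s\Big|\sum_{j\le J}\nu_jK_{x_j}(s)-\bar r(s)\Big|\le Ce^{-cJ}.
\]
Indeed, for $s<J-2$ the error is at most $\bar P\{(J^2,\infty)\}/F(s)$. For larger $s$, both terms are at most $\sum_{s'\ge J-2}\bar r(s')$.

Let $\tau=e^{-C_2J^2}$, and let $\mathcal B$ be the box of all $(w,x')$ with $w_j/\eps\in[\nu_j+\tau,\nu_j+2\tau]$ and $x_j'\in[x_j,x_j+\tau]$. For a point of $\mathcal B$, write $|w|=\sum w_j$ and put
\[
P'=(1-|w|)P+\sum_jw_j\delta_{x_j'},\qquad\varphi=\eps^{-1}\sum_jw_jK_{x_j'} .
\]
By Lemma~\ref{lem:tail}(i), $K_x(s)$ and its derivative in $x$ are bounded by $Ce^{Cx}$, uniformly in $s$. So $\sup_s|\varphi-\bar r|\le Ce^{-cJ}$ if $C_2$ is large.

We have $F_{P'}/F_P\ge1+\eps(\varphi/\tilde A-\av\varphi)=1-\eps+\eps\bar r+\eps\chi$, where
\[
\chi=\varphi(\tilde A^{-1}-1)+(\varphi-\bar r)-\av{\varphi-\bar r}.
\]
For $P\in\cU$, the function $\chi$ is bounded, $\av\chi=T(P)+O(e^{-cJ}H)$, and $\av{\chi^2}\le Ce^{-cJ}$. Adding $\eps\chi$ changes $\log(1-\eps+\eps\bar r)$ by $\eps\chi+O(\eps^2|\chi|)$. By \eqref{eq:E1}, these changes sum over the sample to $n\eps T(P)+O(\ell^2e^{-cJ})$, and the error tends to zero. Therefore
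\begin{equation}\label{eq:shift}
\cL(P)\,e^{n\eps T(P)}\prod_i\{1-\eps+\eps\bar r(S_i)\}\le2\cL(P'),\qquad P\in\cU,\ (w,x')\in\mathcal B .
\end{equation}

Let $N(P)$ count the atoms of weight at least $n^{-2}$. If $N(P)>j$, the stick remaining after $j$ breaks has length at least $n^{-2}$. Hence $\Pi(N>j)\le n^2\{M/(M+1)\}^j$. By \eqref{eq:shift} and Lemma~\ref{lem:mass}, the set $\{N>\ell^2\}$ contributes $o(1)$ to the quantity in the lemma.

For the rest we use the Mecke identity for the Dirichlet process \citep{dello}. For $\Phi\ge0$,
\[
\int\sum\Phi(P,w,x')\,d\Pi(P)=\iint\Phi(P',w,x')\,d\mu\,d\Pi(P),\qquad
d\mu=M^J(1-|w|)^{M-1}\prod_j\frac{dw_j}{w_j}\,G(dx_j').
\]
The sum runs over ordered $J$-tuples of distinct atoms of $P$, with weights $w$ and locations $x'$, and $\mu$ is supported on $|w|<1$. The cited identity is the case $J=1$, and the general case follows by iteration.

Take $\Phi=\cL(P)\,1\{N(P)\le\ell^2+J\}\,1_{\mathcal B}(w,x')$. All weights in $\mathcal B$ exceed $n^{-2}$, and $N(P')\le N(P)+J$. Thus
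\[
\int_{N\le\ell^2}\int_{\mathcal B}\cL(P')\,d\mu\,d\Pi(P)\le(\ell^2+J)^JZ .
\]
By \eqref{eq:G}, $\mu(\mathcal B)\ge e^{-CJ^3}$. Both $e^{CJ^3}$ and $(\ell^2+J)^J$ are $n^{o(1)}$, so integrating \eqref{eq:shift} and dividing by $Z$ completes the proof.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorems~\ref{th:null}(a) and~\ref{th:fold}(b)]
Assume the conditions of Theorem~\ref{th:fold}(b), which include the null. We may take $\eta<1/2$. Put $v=ED^2$ and $u=t/g-1$. By \eqref{eq:tilt}, $u=(ED)z+O(vs^2e^{d_0s})$. With \eqref{eq:W}, this gives $\|W-1\|\le n^{-c}$.

The function $z$ has mean zero under both $g$ and $h$, so $\av{z\psi}=-\av{z\Psi}$. Using $|ED|\le\sqrt v$, $|z|\le s$ and $|\psi|+\psi^2\le C\eps(1+r)$, we obtain
\begin{equation}\label{eq:faint}
|\av{u\psi}|+\av{|u|\psi^2}\le C\sqrt v\,\av{s\Psi}+Cv\eps\le n^{-c}\{I(\eps)+1/n\}.
\end{equation}
For the last step, note that $\av{s\Psi}\le mI(\eps)+Cn^{-3}$. Further, if $\eps\le\eps_*=n^{-1/\kappa+\eta/2}$, then $v\eps\le n^{-1-\eta/2}$. If $\eps>\eps_*$, convexity and Lemma~\ref{lem:tail}(iii) give $I(\eps)/\eps\ge I(\eps_*)/\eps_*\ge n^{-\rho}$, so $v\eps\le n^{-\eta}I(\eps)$.

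By \eqref{eq:E1} and \eqref{eq:faint},
\[
|R(\eps)|\le n^{-c}\{I(\eps)+1/n\}+C\big[\ell\{I(\eps)+1/n\}/n\big]^{1/2}.
\]
Lemma~\ref{lem:loc} now shows that every relevant pair has $H^2+I(\eps)\le C\ell/n$. Hence \eqref{eq:rep} holds with $\eps_n$ defined by $I(\eps_n)=\ell^{3/2}/n$. By Lemma~\ref{lem:tail}(iii), $\eps_n\le\ell/\sqrt n$ and $\eps_n=n^{-1/\kappa+o(1)}$.

Under the null, $E(e^{nL(\eps)}\mid S)=\prod_i\{1-\eps+\eps\bar r(S_i)\}$. By Lemma~\ref{lem:laplace}, with probability tending to one the integral in \eqref{eq:rep} has conditional mean at most $n^{o(1)}\eps_n^a$ given $S$. Markov's inequality gives $B_n\le n^{-a/\kappa+o_P(1)}$.

Conversely, fix $\delta>0$ and let $\eps\le n^{-1/\kappa-\delta}$. Under the null, $n|L(\eps)|\le nI(\eps)+C\{\ell nI(\eps)\}^{1/2}\to0$. Also $n\eps|T(P)|\le C\ell n^{-\delta}$ on $\cU$, so $\cM(\eps)\to1$. Both limits are uniform, whence $B_n\ge cn^{-a(1/\kappa+\delta)}$. This proves Theorem~\ref{th:null}(a).

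For Theorem~\ref{th:fold}(b), construct $Y_i'\sim g$ with the same total as $Y_i$, using a maximal coupling given the total, independently over $i$. Let primes refer to this null sample. The two samples have the same $\cM$ and $\eps_n$. For each $y$, the variable $1\{Y_i=y\}-1\{Y_i'=y\}$ is nonzero with probability $|t(y)-g(y)|$. As for \eqref{eq:E1}, with probability tending to one,
\[
\sum_{y:\,t\ne g}(\hat t-\hat t'-t+g)^2/|t-g|\le\ell/n .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:faint}, uniformly in $\eps\le\eps_n$,
\[
n|L(\eps)-L'(\eps)|\le n|\av{u\psi}|+\{n\ell\av{|u|\psi^2}\}^{1/2}\to0 .
\]
Since $B_n'\ge n^{-C}$ with probability tending to one, \eqref{eq:rep} gives $B_n/B_n'\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:null}(b)]
Here $t=g(1+\xi)$, so $d_H^2(t,g)\asymp I(\eps)$. If $\eps\le n^{-1/\kappa-\eta}$, then $nd_H^2(t,g)\to0$, which is the second claim.

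For the first, put $t^\circ(y)=t_S(s)\bin(y)$. Since $\bar r$ is bounded, $d_H(t^\circ,g)\le C\eps$, and so $d_H(t,t^\circ)\ge c\sqrt{I(\eps)}-C\eps$. Since $\sum Qt^\circ=0$ and $\sum Qt=\eps\sum Qh$, also $d_H(t,t^\circ)\ge c\eps$. Together these give $nd_H^2(t,t^\circ)\ge cnI(\eps)\ge n^\eta$. Markov's inequality for $\prod_i(t^\circ/t)^{1/2}(Y_i)$ shows that $\sum_i\log(t/t^\circ)(Y_i)\ge n^\eta/2$ with probability tending to one. By Lemma~\ref{lem:mass}, $\log B_n$ is at least this sum minus $2\ell$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:fold}(a) and~\ref{th:blind}(a)]
Let $v$ denote $ED^2$ in the first case and $E\{(\lambda_1-\lambda_2)^2e^{-\Lambda}\}$ in the second. We show that, for each $k\in(1,\kappa)$ and all small $\eps$,
\begin{equation}\label{eq:gain}
\sum_y\frac{t(y)}{1+\xi(y)}\le1-c\eps v+C\eps^k .
\end{equation}
Given this, take $\eps=n^{-1/\kappa}$ and $k$ with $1-k/\kappa\le\eta/2$. Then $Ee^{-nL(\eps)}\le e^{-cn^\eta}$. Markov's inequality and Lemma~\ref{lem:mass} give $\log B_n\ge cn^\eta$ with probability tending to one.

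For Theorem~\ref{th:fold}(a), it suffices by \eqref{eq:tilt} to prove \eqref{eq:gain} for constant $D=d$, uniformly in $d$. The left side is then $1-\eps\gamma_\eps(d)$, with $\gamma_\eps(d)=\av{V_d(r-1)/(1+\xi)}$. The Poisson generating function gives
\[
\gamma_0(d)=E\cosh\{p_1p_2d(X-X')\}-1\ge cd^2,
\]
where the value $+\infty$ is allowed. For $|d|\le d_2$, with $d_2$ small, \eqref{eq:gain} follows from $1/(1+\xi)\le1-\xi+2|\xi|^k$, $V_d\le e^{d_2s}$ and Lemma~\ref{lem:tail}(ii). The remaining values, $|d|\ge d_2$, form a compact set. As $\eps\downarrow0$, $(r-1)/(1+\xi)$ increases to $r-1$ and stays at least $-2$. So the functions $\gamma_\eps$ increase to $\gamma_0$, and they are lower semicontinuous by Fatou's lemma and $\av{V_d}=1$. By compactness, $\gamma_\eps>cd_2^2/2$ on this set for all small $\eps$. This proves \eqref{eq:gain}.

For Theorem~\ref{th:blind}(a), put $\mu_j=\int x^je^{-x/2}dP_0(x)$, so that $r(y)=\mu_{y_1}\mu_{y_2}/\{s!F(s)\}$. Moment sequences are log-convex. Hence, for fixed $s$, $r$ is a nondecreasing function of $|y_1-y_2|$, and $r(2,0)>r(1,1)$ because $P_0$ is nondegenerate. The symmetrization of $V_d$ in $(y_1,y_2)$ is also nondecreasing in $|y_1-y_2|$, and it has conditional mean one under $g$. By Chebyshev's association inequality, each $s$ contributes a nonpositive amount to $\sum(t-g)/(1+\xi)$. Since $t(1,1)-g(1,1)=-v/16$, the contribution of $s=2$ is at most $-c\eps v$. Finally $\av{1/(1+\xi)}\le1+C\eps^k$, which gives \eqref{eq:gain}.
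\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}(b)]
Let $d\le d_0$, $u=t/g-1$ and $\bar\phi(s)=E\{\phi(\Lambda)\mid S=s\}$. The constants $c,C$ below do not depend on $d$. By \eqref{eq:tilt}, $\|u\|\le Cd$ and
\[
\sigma=\av{ur}=d\sum_yh(y)z(y)\bar\phi(s)+O(d^2).
\]
For $s\ge1$, $\bar\phi(s+1)-\bar\phi(s)=\mathrm{Cov}\{\phi(\Lambda),\Lambda\mid S=s\}/E(\Lambda\mid S=s)>0$. Therefore $\Phi(x)=\sum_s\po_x(s)\bar\phi(s+1)$ is strictly increasing. Under $h$, the two counts are Poisson with means $p_1X$ and $p_2X'$. Use $z=p_2y_1-p_1y_2$ and the identity $y\,\po_x(y)=x\,\po_x(y-1)$, and then exchange $X$ and $X'$:
\begin{align*}
\sum_yh(y)z(y)\bar\phi(s)&=p_1p_2E\{(X-X')\Phi(p_1X+p_2X')\}\\
&=\frac{p_1p_2}{2}E\big[(X-X')\{\Phi(p_1X+p_2X')-\Phi(p_1X'+p_2X)\}\big].
\end{align*}
The two arguments of $\Phi$ differ by $(p_1-p_2)(X-X')$, so this is strictly negative. Thus $\sigma\le-cd$ for small $d$.

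Now $R(\eps)=\eps\av{(W-1)(r-1)}-\av{(W-1)\Psi}$ and $0\le\Psi\le C\eps(1+r)\min(1,|\xi|)$. For a typical sample, \eqref{eq:W} and Lemma~\ref{lem:tail}(ii) give $\|W-1\|\le Cd$ and
\[
R(\eps)=\eps\{\sigma+O(n^{-c})+O(d\eps^c)\}.
\]
For small $d$, Lemma~\ref{lem:loc} applies. A relevant pair has $\eps\le Cd$, and hence $R(\eps)\le-cd\eps$. The same lemma then gives $H^2\le C\ell/n$ and $\eps\le C\ell/(dn)$. So \eqref{eq:rep} holds with $\eps_n=\ell^2/n$. On this range, $\cM(\eps)\to1$ and $nL(\eps)=nR(\eps)-nI(\eps)=n\eps\sigma+o(1)$, uniformly. Therefore
\[
B_n\sim\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_0^{\ell^2/n}e^{-n|\sigma|\eps}\eps^{a-1}\,d\eps
\sim\frac{\Gamma(a+b)}{\Gamma(b)}(n|\sigma|)^{-a}. \qedhere
\]
\end{proof}

\section{Application to a Rare Variants Design}\label{sec:app}
Table~\ref{tab:rho} evaluates \eqref{eq:rho} for $215$ cases, with two alleles per subject. The tail scales $\vartheta$ are illustrative and are not estimated from data. At $\vartheta=10^{-3}$, the exponent is optimal up to about $1{,}660$ controls, and it falls to $0.21$ with the full panel. The boundary for a constant relative difference then moves from $n^{-1/4}$ to about $n^{-0.11}$. Theorem~\ref{th:blind}(b) applies to every column except the first.

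\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{4}{c}{Number of controls}\\
& $215$ & $1{,}000$ & $5{,}000$ & $60{,}076$\\
\midrule
$\vartheta=10^{-4}$ & 0.50 & 0.50 & 0.50 & 0.50\\
$\vartheta=10^{-3}$ & 0.50 & 0.50 & 0.37 & 0.21\\
$\vartheta=10^{-2}$ & 0.26 & 0.12 & 0.07 & 0.04\\
\bottomrule
\end{tabular}
\caption{The detection exponent $\rho$ for $215$ cases. The optimal value is $0.50$.}
\label{tab:rho}
\end{table}

Moving up a fixed number of levels in the multiresolution tree does not change these values. A sum of a fixed number of independent rates satisfies \eqref{eq:tail} with the same $\theta$, and merging sites preserves a constant $D$. Theorem~\ref{th:fold} therefore applies to the merged counts with the same $\rho$.

\section{Conclusive remarks}
The Bayes factor detects a fraction $n^{-(1-\rho)}$ of redrawn rates and a mean squared relative difference of $n^{-\rho}$, up to factors $n^{o(1)}$. The two exponents sum to one, so what larger cohorts gain against the first kind of difference they lose against the second. The loss comes from the independent redraw in \eqref{eq:model}, since the exponent is already that of the likelihood with $P_0$ known. A simple safeguard is to retain a region whenever $\sum_iQ(Y_i)$ is significantly positive.

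Our results are asymptotic in the number of sites. They assume independent sites, an exponential tail and fixed hyperparameters, and the negative statements concern small relative differences. It would be useful to know the largest fold change that can be missed in Theorem~\ref{th:blind}(b), and to treat empirical Bayes choices of the base measure and bins whose size grows with $n$.

\end{document}
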